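\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rec}{\mathfrak{r}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sh}{SH}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
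\DeclareMathOperator{\diag}{diag}

\title[Shearlet Banach frames on bounded domains]{Lower bounds for Banach frames of shearlet coorbit spaces on bounded domains, with an application to $\ell^p$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence analysis of Bubba and Ratti for shearlet-based regularization uses a Banach frame for the space $X_p(\Omega)$ of functions in a shearlet coorbit space that are supported in the imaging domain $\Omega$. Coorbit theory supplies such a frame on the whole of $\R^d$. We study how far it survives the support constraint, for the unweighted coorbit spaces of the shearlet group with anisotropy exponent $1/d$.

On the cube $[0,1]^d$ and for $1<p\le2$, the smallest norm of a shearlet reconstruction operator has the exact order $(p-1)^{1-d}$. On every bounded Lipschitz domain, every $\ell^p$ Banach frame for $X_p(\Omega)$, made of shearlets or not, has condition number at least of order $(p-1)^{-1/2}$, and for $p=1$ none exists. On bounded $C^2$ domains in dimension $d\ge3$, none exists for any $1\le p<2$. These bounds limit the Banach frame approach to convergence rates; they are not lower bounds on the statistical error.
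\end{abstract}

\maketitle

\section{Introduction}

In statistical inverse learning, an unknown $f^\dag$ is estimated from noisy values of $Af^\dag$ at $N$ random points. The standard example is X-ray tomography with random angles, where $f^\dag$ is supported in a known bounded set $\Omega$. Bubba and Ratti~\cite{BR} analyze the estimator given by
\[
\textbf{(shearlet regularization)}\qquad
\min_{0\le f\in X_p(\Omega)}\ \frac1{2N}\sum_{j=1}^N\norm{(Af)(u_j)-v_j}^2+\frac\alpha p\norm{\sh f}_{\ell^p}^p .
\]
Here $\sh$ is a discrete shearlet transform, $\Omega=[0,1]^2$, and $X_p(\Omega)$ consists of the elements of the coorbit space $\SC_p$ supported in $\Omega$. For $1<p<2$ and under a source condition, they obtain the rates $N^{-1/3}$ (fixed noise) and $N^{-1}$ (noise level $O(1/N)$) in the expected Bregman distance.

Their passage from bases to redundant systems relies on a solution of the following problem:
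\[
\textbf{(reconstruction)}\qquad\textit{find a bounded linear }\ \cS\colon\ell^p\to X_p(\Omega)\ \textit{ with }\ \cS\sh f=f\ \textit{ on }\ X_p(\Omega).
\]
This operator defines the dual frame in their assumption (S2), it gives the bound on the convex conjugate in \cite[proposition 4.1]{BR}, and its norm enters the verification for the Radon transform in \cite[lemma 4.5]{BR}. (Our numbering follows the first arXiv version.) The same paper proposes to use other Banach frames \cite[remark 4.1]{BR}, and to let $p\to1$ in the hope of controlling the constants \cite[section 5]{BR}.

The reconstruction operator of coorbit theory, however, takes values in $\SC_p$, with no control on supports. We show that this makes a real difference. Near a flat piece of $\partial\Omega$, the space $X_p(\Omega)$ behaves like a Hardy space $H^p$. Near a strictly curved piece in dimension $d\ge3$, it behaves like a space of $L^p$ functions with spectrum in a disc.

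\subsection{Related research}
The rates of~\cite{BR} extend those of~\cite{BBHR}, and were carried over to dynamic tomography in~\cite{BHLR}. Minimax-optimal rates for $p=1$ have recently been proved in~\cite{RBHR}, in a model where the unknown is itself a sequence in $\ell^1$.

Banach frames for $\SC_p$ on $\R^d$ were constructed in~\cite{DKST,DST} using the general theory of~\cite{Gr}; see~\cite{CHL} for abstract Banach frames and~\cite{FV} for the Fourier description of coorbit spaces. The results on bounded domains that are closest to ours are positive and concern Hilbert spaces. Kutyniok and Lim~\cite{KL} prove sparse approximation rates for truncated shearlets in $L^2(\Omega)$. Grohs et al.~\cite{GKMPR} combine shearlets with boundary wavelets to obtain frames for $H^s(\Omega)$. For Besov spaces, Lipschitz boundaries cause no obstruction even at $p=1$, thanks to Rychkov's extension operator~\cite{Ry}. We know of no earlier lower bounds for frames of $X_p(\Omega)$.

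Our proofs borrow several classical ideas. These are Rudin's averaging proof~\cite{Ru} of Newman's theorem~\cite{Ne} that $H^1$ is uncomplemented in $L^1$, the use of Paley's inequality~\cite{Pa} and of factorization constants in the isomorphic theory of Hardy spaces~\cite{GLR,Pe}, and Fefferman's counterexample for the ball multiplier~\cite{Fe}. A related link between multipliers and stable sampling is studied in~\cite{MMO}.

\subsection{Our contribution}
We use the shearlet group of~\cite{BR} in dimension $d\ge2$, with the constant weight chosen there for the experiments and for the limit $p\to1$.
\begin{itemize}
\item Theorem~\ref{thm:cube} solves the reconstruction problem on $[0,1]^d$ for $1<p\le2$, and shows that the smallest possible norm is of order $(p-1)^{1-d}$. This provides the operator needed in~\cite{BR}. Corollary~\ref{cor:S2} determines the resulting loss in their estimates, which no choice of dual frame avoids.
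\item Theorem~\ref{thm:p1} shows that changing the sparsifying system cannot remove the blow-up. On a bounded Lipschitz domain, every $\ell^p$ Banach frame for $X_p(\Omega)$ has condition number $\gtrsim(p-1)^{-1/2}$, and $X_1(\Omega)$ has no $\ell^1$ Banach frame. For $p=1$ there is no bounded linear extension operator either (corollary~\ref{cor:ext}).
\item Theorem~\ref{thm:ball} shows that on a bounded $C^2$ domain in dimension $d\ge3$, such as a ball, $X_p(\Omega)$ has no $\ell^p$ Banach frame for any $1\le p<2$. On convex polytopes, in contrast, shearlets form one for all $1<p\le2$.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:setting} fixes the notation and collects two auxiliary estimates. Upper bounds are proved in section~\ref{sec:upper}. In section~\ref{sec:transfer} we develop a transference principle and settle the case of the cube. Sections~\ref{sec:p1} and~\ref{sec:curved} treat arbitrary frames, and section~\ref{sec:outlook} lists what remains open.

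\section{Preparing the ground}\label{sec:setting}

\subsection{Notation and assumptions}
Let $d\ge2$, $n=d-1$ and $x=(x_1,x')\in\R\times\R^n$. The coordinates of $\R^n$ are numbered $2,\dots,d$, and $\bbB$ is its closed unit ball. Throughout, $1\le p\le2$ and $q$ is the conjugate exponent, so that $q\simeq(p-1)^{-1}$. Constants in $\lesssim$ and $\simeq$ depend only on $d$ and on the generators and the frame fixed below. A dependence on $p$ is always shown by a subscript. We write $\hat f(\xi)=\int f(x)e^{-2\pi\ii x\cdot\xi}dx$, we denote by $m(D)$ the Fourier multiplier with symbol $m$, and we call $\supp\hat f$ the spectrum of $f$.

The shearlet group $\bbS$ consists of the maps $g\colon y\mapsto hy+t$, where $t\in\R^d$ and $h=A_aS_k$ with
\[
A_ay=(ay_1,\sign(a)|a|^{1/d}y'),\qquad S_ky=(y_1+k\cdot y',y'),\qquad a\ne0,\ k\in\R^n .
\]
Equivalently, $h=S_sA_a$ with $s=|a|^{1-1/d}k$, as in~\cite{BR}. We have $|\det h|=|a|^{2-1/d}$. With $dh=|a|^{-1}da\,dk$, the left Haar measure is
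\[
dg=|\det h|^{-1}dt\,dh=|a|^{-d-1}da\,ds\,dt,
\]
and the right Haar measure is $|a|^ddg$. We put $f_g=\pi(g)f=|\det h|^{-1/2}f\circ g^{-1}$ and $V_\phi f(g)=\ip f{\phi_g}$. If $0<\int|\hat\phi|^2|\xi_1|^{-d}d\xi<\infty$, then $V_\phi\colon L^2(\R^d)\to L^2(\bbS)$ is a multiple of an isometry~\cite{DST}.

Fix $\phi$ such that $\hat\phi$ is real, smooth and supported in $[1,2]\times\bbB$, and $V_\phi$ is an isometry. The coorbit space $\SC_p$ consists of the $f\in L^2(\R^d)$ for which
\begin{equation}\label{eq:norm}
\norm f_{(p)}^p:=\norm{V_\phi f}_{L^p(\bbS)}^p=\int|\det h|^{p/2-1}\norm{\hat\phi(h^TD)f}_{L^p}^p\,dh
\end{equation}
is finite. The multiplier $\hat\phi(h^TD)$ has a kernel of $L^1$ norm $\norm\phi_{L^1}$, and its symbol is supported in the tile
\[
\Theta_h=\{\xi:\ 1\le a\xi_1\le2,\ \ |k+|a|^{1/d-1}\xi'/\xi_1|\le1\}.
\]
The operators $\pi(g)$ and $\sign(D_1)$ are isometries of $\SC_p$, and convolution with a finite measure has norm at most its total variation. From $\norm{V_\phi f}_\infty\le\norm\phi_{L^2}\norm f_{L^2}$ we also get $\norm f_{L^2}\lesssim\norm f_{(p)}$.

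We assume that the discrete transform $\sh f=(\ip f{\psi_\lambda})_{\lambda\in\Lambda}$ satisfies, for $1\le p\le2$:
\begin{itemize}
\item[(F1)] $\norm{\sh f}_{\ell^p}\simeq\norm f_{(p)}$;
\item[(F2)] $\sh$ has a linear left inverse $\sh^\dag\colon\ell^p\to\SC_p$ of norm $\lesssim1$.
\end{itemize}
This is what coorbit theory gives for a suitable generator and a sufficiently dense, well-spread sampling set~\cite{Gr,DKST,DST}. The same operators serve all $p$, so the uniformity in $p$ follows by interpolation.

For a closed set $\Omega$, let $X_p(\Omega)=\{f\in\SC_p:\supp f\subset\Omega\}$, with the norm $\norm{\sh f}_{\ell^p}$. By (F1), we may estimate with $\norm\cdot_{(p)}$ instead. An \emph{$\ell^p$ Banach frame} for a Banach space $X$ is a pair of bounded linear maps $\cM\colon X\to\ell^p$ and $\cS\colon\ell^p\to X$ with $\cS\cM=\mathrm{id}$. Its \emph{condition number} is $\norm\cM\norm\cS$. Weighted $\ell^p$ spaces are isometric to $\ell^p$ and give nothing new. With $\inf\emptyset=\infty$, we study
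\begin{align*}
\rec_p(\Omega)&=\inf\{\norm\cS:\ (\sh,\cS)\text{ is an $\ell^p$ Banach frame for }X_p(\Omega)\},\\
\gamma_p(X)&=\inf\{\norm\cM\norm\cS:\ (\cM,\cS)\text{ is an $\ell^p$ Banach frame for }X\}.
\end{align*}
Two facts are immediate. First, passing from $\cS$ to $\Pi=\cS\sh$, and from $\Pi$ to $\cS=\Pi\sh^\dag$, gives
\begin{equation}\label{eq:proj}
\rec_p(\Omega)\simeq\inf\{\norm\Pi:\ \Pi\text{ is a projection of $\SC_p$ onto }X_p(\Omega)\}.
\end{equation}
Second, if the identity of $Y$ factors as $QJ$ through $X$, then $\gamma_p(Y)\le\norm Q\norm J\gamma_p(X)$.

Scalars are complex. For a real shearlet frame, our main results pass to real-valued functions by complexification and by taking real parts.

\subsection{Two auxiliary estimates}
Let $\sigma_i$ denote multiplication by $\sign(x_i)$, and let $[f]$ be the sum of $\norm f_{L^1}$ and the total variation of $\partial_1f$. For Schwartz functions we have $[\sigma_1f]\le2[f]$, because $2|f(0,x')|\le\int|\partial_1f|\,dx_1$.

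\begin{lemma}\label{lem:embed}
\begin{itemize}
\item[(a)] Let $E\supset\bbB$ be a symmetric convex body in $\R^n$. If $f\in L^2$ has spectrum in $\R\times E$, then $\norm f_{(1)}\lesssim|E|\,[f]$.
\item[(b)] Let $\beta$ be a Schwartz function, $K=\diag(K_2,\dots,K_d)$ with $K_i\ge1$, and $f(x)=\beta(x_1,Kx')$. Then $\norm f_{(1)}+\norm{\sigma_1f}_{(1)}\lesssim\norm\beta_{W^{d+1,1}}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\Theta_h$ meets $\R\times E$, then $k\in(1+|a|^{1/d})E$. The identity $\hat\phi(h^T\xi)=a\xi_1\,(\hat\phi/\xi_1)(h^T\xi)$ and Young's inequality give $\norm{\hat\phi(h^TD)f}_{L^1}\lesssim\min(1,|a|)[f]$. Hence, by \eqref{eq:norm},
\[
\norm f_{(1)}\lesssim|E|\,[f]\int_0^\infty a^{-1+\frac1{2d}}(1+a^{1/d})^{d-1}\min(1,a)\,\frac{da}a\lesssim|E|\,[f].
\]

(b) A dyadic decomposition in $\xi'$ gives $\beta=\sum_{l\ge0}\beta_l$, where $\beta_l$ has spectrum in $\R\times2^{l+1}\bbB$ and $[\beta_l]\lesssim2^{-dl}\norm\beta_{W^{d+1,1}}$. Apply (a) to $\beta_l(x_1,Kx')$ and to $\sigma_1\beta_l(x_1,Kx')$, with $E=2^{l+1}K\bbB$. The factors $\det K$ cancel, and $\sum_l2^{nl}2^{-dl}=2$.
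\end{proof}

\begin{lemma}\label{lem:interp}
\begin{itemize}
\item[(a)] Let $(u_\omega)$ be a measurable family, indexed by a $\sigma$-finite measure space, with $\norm{u_\omega}_{(1)}\le C$. If $F\mapsto\int F(\omega)u_\omega\,d\omega$ has norm at most $C$ from $L^2$ to $L^2$, then it has norm at most $C$ from $L^p$ to $\SC_p$.
\item[(b)] If $T\colon L^2(\R^d)\to L^2(\mu)$ has norm at most $C$ and $\norm{T\phi_g}_{L^1(\mu)}\le C$ for all $g$, then $\norm{Tf}_{L^p(\mu)}\le C\norm f_{(p)}$. In particular, an operator on $L^2(\R^d)$ of norm at most $C$ with $\sup_g\norm{T\phi_g}_{(1)}\le C$ has norm at most $C$ on $\SC_p$.
\item[(c)] There is $\chi\in C_c^\infty((-1,1)^d)$ such that $f=\int V_\chi f(g)\chi_g\,dg$ and
\[
\norm{V_\chi f}_{L^p}\lesssim\norm f_{(p)},\qquad\Big\|\int F(g)\chi_g\,dg\Big\|_{(p)}\lesssim\norm F_{L^p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), compose with $V_\phi$ and use the Riesz--Thorin theorem. For (b), apply that theorem to $TV_\phi^*$ and recall that $T=TV_\phi^*V_\phi$. The particular case follows by considering $V_\phi T$.

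For (c), take $\chi=\partial_1^d\chi_0$ with $0\ne\chi_0\in C_c^\infty((-1,1)^d)$, normalized so that $V_\chi$ is an isometry. This gives the reproducing formula. By lemma~\ref{lem:embed}(b), $\chi$ and $\chi_0$ belong to $\SC_1$, so the second estimate follows from (a). Bernstein's inequality gives $\norm{\hat\phi(h^TD)\chi}_{L^1}\lesssim|a|^{-d}\norm{\hat\phi(h^TD)\chi_0}_{L^1}$. By left invariance and inversion in $\bbS$, for every $g_0$,
\[
\norm{V_\chi\phi_{g_0}}_{L^1}=\norm{V_\chi\phi}_{L^1}=\int|V_\phi\chi(g)|\,|a|^d\,dg\lesssim\norm{\chi_0}_{(1)} .
\]
The first estimate now follows from (b).
\end{proof}

\section{First step: cutting along flat boundaries}\label{sec:upper}
In this section $1<p\le2$. The natural projection onto $X_p(\Omega)$ is multiplication by $1_\Omega$, and we estimate its norm.

\subsection{Half-spaces}

\begin{proposition}\label{prop:half}
For every half-space $H\subset\R^d$ we have $\norm{1_Hf}_{(p)}\lesssim q\norm f_{(p)}$. Consequently, $\rec_p(\Omega)<\infty$ for every convex polytope $\Omega$.
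\end{proposition}

\begin{proof}
The second claim follows from the first and \eqref{eq:proj}. After a translation and a shear, it suffices to treat multiplication by $\sign(\omega\cdot x')$, for a unit vector $\omega\in\R^n$, and by $\sign(x_1)$.

\emph{Step 1: $\sign(\omega\cdot x')$.} We use transference in the sense of~\cite{CW}. Let $U_r=\pi(S_{r\omega})$. After a Fourier transform in $x_1$, this operator multiplies by $e^{-2\pi\ii r\xi_1\omega\cdot x'}$. Therefore, strongly in $L^2$,
\[
\lim_{\varepsilon\to0}\int_{\varepsilon<|r|<1/\varepsilon}U_r\,\frac{dr}{\pi r}=-\ii\sign(D_1)\sign(\omega\cdot x').
\]
In the coordinates $(a,s,t_1-s\cdot t',t')$ on $\bbS$, the operator $U_r$ acts on $V_\phi f$ by the shift $s\mapsto s-r\omega$, and the Haar density depends only on $a$. Truncated Hilbert transforms have norm $\lesssim q$ on $L^p(\R)$. Fubini's theorem and Fatou's lemma give the claim, since $\sign(D_1)$ is an isometry.

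\emph{Step 2: the off-diagonal part of $\sigma_1$.} Choose $u,\tilde u\in C_c^\infty(\R\setminus\{0\})$ with $\sum_{j\in\Z}u(2^{-j}\xi_1)=1$ for $\xi_1\ne0$, and $\tilde u=1$ on $\supp u$. Put $u_j=u(2^{-j}D_1)$, $\tilde u_j=\tilde u(2^{-j}D_1)$ and
\[
T=\sum_j\tilde u_j\sigma_1u_j,\qquad\text{so that}\qquad\sigma_1-T=\sum_j(1-\tilde u_j)\sigma_1u_j .
\]
By almost orthogonality $T$ is bounded on $L^2$, and hence so is $\sigma_1-T$. We claim that $\norm{(\sigma_1-T)\phi_g}_{(1)}\lesssim1$. By lemma~\ref{lem:interp}(b), $\sigma_1-T$ then has norm $\lesssim1$ on $\SC_p$.

For a given $g$, only boundedly many $j$ contribute. After conjugating by $\pi(A_{2^j})$, we may assume that $j=0$ and $|a|\simeq1$. Since $1-\tilde u_0$ annihilates the translates of the kernel $\check u$ of $u_0$,
\[
(1-\tilde u_0)\sigma_1u_0\phi_g(x)=\int_\R\kappa_y(x_1)\phi_g(y,x')\,dy,\qquad
\kappa_y=(1-\tilde u_0)\big((\sign(\cdot)-\sign y)\,\check u(\cdot-y)\big).
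\]
The function in the outer parentheses is supported on a half-line at distance $|y|$ from $y$. Thus $[\kappa_y]\lesssim(1+|y|)^{-2}$. Moreover,
\[
\sup_y\norm{\phi_g(y,\cdot)}_{L^1(\R^n)}\lesssim\sup_{c\in\R}\int|\phi(c-k\cdot y',y')|\,dy'\lesssim(1+|k|)^{-1}.
\]
The spectrum lies in $\R\times E$ with $E=C([-k,k]+\bbB)$, where $[-k,k]$ is a segment, so $|E|\lesssim1+|k|$. Lemma~\ref{lem:embed}(a) proves the claim.

\emph{Step 3: reduction of $T$ to one block.} Choose a partition of unity
\[
1=v_0(\xi')+\sum_{l\ge1}\sum_{i=2}^dv_i(2^{-l}\xi'),\qquad v_0\in C_c^\infty(\R^n),\quad v_i\in C_c^\infty(\{\xi_i\ne0\}).
\]
A block is a pair $b=(j,v)$, where $j\in\Z$ and $v$ is a term of this partition. Let $\Delta_b=(u\otimes v)(A_{2^{-j}}D)$, and let $B_b$ be the support of $(\tilde u\otimes v)(A_{2^{-j}}\,\cdot)$. If $\Theta_h$ meets $B_b$, then $2^j|a|\simeq1$ and $2^l\simeq1+|k|$, with $l=0$ for $v_0$. So each tile meets boundedly many $B_b$. The kernels of the $\Delta_b$ are bounded in $L^1$, and \eqref{eq:norm} gives
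\[
\sum_b\norm{\Delta_bf}_{(p)}^p\lesssim\norm f_{(p)}^p,\qquad
\norm{Tf}_{(p)}^p\lesssim\sum_b\norm{\tilde u_j\sigma_1\Delta_bf}_{(p)}^p,
\]
because $\tilde u_j\sigma_1\Delta_bf$ has spectrum in $B_b$. By dilation, it remains to prove
\begin{equation}\label{eq:block}
\norm{\tilde u_0\sigma_1f}_{(p)}\lesssim q\norm f_{(p)}\quad\text{for $f$ with spectrum in $B_b$, where $b=(0,v)$.}
\end{equation}

\emph{Step 4: proof of \eqref{eq:block}.} If $v=v_0$, take $\beta\in C_c^\infty(\{\xi_1\ne0\})$ equal to $1$ on $B_b$. Then $\beta(D)\phi_g$ vanishes unless $|a|\simeq1$, and in that case $[\beta(D)\phi_g]\lesssim1$. By lemmas~\ref{lem:embed}(a) and~\ref{lem:interp}(b), $\sigma_1\beta(D)$ has norm $\lesssim1$ on $\SC_p$, which gives \eqref{eq:block}.

Now let $v=v_i(\cdot/K)$ with $K=2^l$. Let $W$ be composition with the measure-preserving involution $(x_1,x_i)\mapsto(Kx_i,x_1/K)$, which fixes the other coordinates. Then $W\sigma_iW=\sigma_1$, and $W$ acts on frequencies by $(\xi_1,\xi_i)\mapsto(\xi_i/K,K\xi_1)$. Take $\beta_0\in C_c^\infty(\{\xi_1\xi_i\ne0\})$, symmetric in $\xi_1$ and $\xi_i$ and equal to $1$ on $\supp(\tilde u\otimes v_i)$. Put $\beta(\xi)=\beta_0(\xi_1,\xi'/K)$ and $W'=W\beta(D)=\beta(D)W$. For $f$ as in \eqref{eq:block},
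\[
\tilde u_0\sigma_1f=\tilde u_0\beta(D)\sigma_1\beta(D)f=\tilde u_0W'\sigma_iW'f .
\]
By step 1 and lemma~\ref{lem:interp}(b), it suffices to show that $\norm{W'\phi_g}_{(1)}\lesssim1$.

We may again assume $|a|\simeq1$, so that $\norm{W'\phi_g}_{L^1}\lesssim1$. On $\Theta_h\cap\supp\beta$, the slope $\zeta=\xi'/\xi_1$ varies by $O(1)$ and satisfies $|\zeta|\simeq|\zeta_i|\simeq K$. The slope of the transformed frequency has coordinates $K^2/\zeta_i$ and $K\zeta_m/\zeta_i$ for $m\ne i$, so it also varies by $O(1)$. The first coordinate of the transformed frequency has modulus $\simeq1$. Hence the spectrum of $W'\phi_g$ meets $\Theta_{h'}$ only for a set of $h'$ of measure $\lesssim1$, on which $|\det h'|\simeq1$. We conclude by \eqref{eq:norm}.
\end{proof}

\subsection{Corners}
Cutting along the $d$ faces at a corner one after another costs $q^d$. One factor can be saved, because almost all of a shearlet avoids one of the orthants.

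\begin{proposition}\label{prop:cube}
We have $\norm{1_{[0,1]^d}f}_{(p)}\lesssim q^{d-1}\norm f_{(p)}$.
\end{proposition}

\begin{proof}
Since $1_{[0,1]^d}=2^{-d}\prod_i(\sign(x_i)-\sign(x_i-1))$ almost everywhere, it suffices to bound $\sigma_1\cdots\sigma_d$. For $\epsilon\in\{\pm1\}^d$, let $O_\epsilon=\{x:\epsilon_ix_i>0\text{ for all }i\}$. We will find a decomposition
\begin{equation}\label{eq:decomp}
f=f_0+\sum_\epsilon f_\epsilon,\qquad f_\epsilon=0\text{ on }O_\epsilon,\qquad\norm{f_\epsilon}_{(p)}+\norm{\sigma_1f_0}_{(p)}\lesssim\norm f_{(p)} .
\end{equation}
Given this, $\prod_i(1+\epsilon_i\sigma_i)f_\epsilon=0$, which expresses $\sigma_1\cdots\sigma_df_\epsilon$ through products of at most $d-1$ signs. Likewise, only $d-1$ signs remain to be applied to $\sigma_1f_0$. Proposition~\ref{prop:half} then completes the proof.

Take $\chi$ from lemma~\ref{lem:interp}(c), and let $\cC=\{g:0\in g([-1,1]^d)\}$. If $g\notin\cC$, the convex set $g([-1,1]^d)$ lies in a half-space $\{x:\nu\cdot x<0\}$. Thus $\chi_g$ vanishes on an orthant, and we set $c_g=0$.

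If $g\in\cC$, then $\supp\chi_g\subset h[-2,2]^d$. On this set $|x_i|\le2|a|^{1/d}$ for $i\ge2$, and $|x_1-s\cdot x'|\le2|a|$. Choose $\epsilon_1=1$ and $\epsilon_is_i\le0$. On $O_\epsilon$ we have $x_1-s\cdot x'=|x_1|+\sum_i|s_ix_i|$. So, with $K_i=\max(1,|k_i|)$,
\[
K_i|x_i|\le2|a|^{1/d}\quad\text{on }O_\epsilon\cap\supp\chi_g,\qquad i=2,\dots,d.
\]
Fix $\vartheta\in C_c^\infty((-3,3)^n)$ equal to $1$ on $[-2,2]^n$, and set $c_g=\vartheta(|a|^{-1/d}Kx')\chi_g$ with $K=\diag(K_i)$. Then $\chi_g-c_g$ vanishes on $O_\epsilon$.

We can therefore partition $\bbS$ into Borel sets $\bbS_\epsilon$ such that $\chi_g-c_g=0$ on $O_\epsilon$ for $g\in\bbS_\epsilon$. Define
\[
f_\epsilon=\int_{\bbS_\epsilon}V_\chi f(g)(\chi_g-c_g)\,dg,\qquad f_0=\int_\cC V_\chi f(g)c_g\,dg .
\]
By lemma~\ref{lem:interp}(a) and (c), \eqref{eq:decomp} follows once we prove
\begin{equation}\label{eq:corner}
\norm{c_g}_{(1)}+\norm{\sigma_1c_g}_{(1)}\lesssim1,\qquad\Big\|\int_\cC F(g)c_g\,dg\Big\|_{L^2}\lesssim\norm F_{L^2}.
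\end{equation}
For $g\in\cC$ we have $\pi(A_{|a|})^{-1}c_g=\beta(x_1,Kx')$, where
\[
\beta(y)=\vartheta(y')\,\chi\big(\sign(a)(y_1-k\cdot K^{-1}y',\,K^{-1}y')+g^{-1}(0)\big).
\]
These functions are supported in $[-3d,3d]^d$, and their derivatives of each order are bounded uniformly in $g$. The first estimate in \eqref{eq:corner} thus follows from lemma~\ref{lem:embed}(b).

For the second, let $j\in\Z$, $l\in\N_0^n$ and $|l|=\sum_il_i$. Let $\cC_{j,l}$ be the part of $\cC$ where $2^{d(j-1)}<|a|\le2^{dj}$ and $2^{l_i}\le K_i<2^{l_i+1}$. For fixed $h$, the admissible $t$ fill a set of measure $2^d|\det h|$, so $\cC_{j,l}$ has Haar measure $\lesssim2^{|l|}$. Put $\eta_m=2^{-m/2}1_{[-3d2^m,3d2^m]}$ and $\eta_{j,l}=\eta_{dj}\otimes\eta_{j-l_2}\otimes\dots\otimes\eta_{j-l_d}$. For $g\in\cC_{j,l}$ we have $|c_g|\lesssim2^{-|l|/2}\eta_{j,l}$. By the Cauchy--Schwarz inequality,
\[
\Big|\int_\cC F(g)c_g\,dg\Big|\lesssim\sum_{j,l}\norm F_{L^2(\cC_{j,l})}\,\eta_{j,l}.
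\]
Distinct pairs $(j,l)$ give distinct tuples of indices, and $\ip{\eta_m}{\eta_{m'}}\lesssim2^{-|m-m'|/2}$. By Schur's test, the Gram matrix of the $\eta_{j,l}$ is bounded on $\ell^2$. This proves \eqref{eq:corner}.
\end{proof}

\section{Trigonometric polynomials enter the picture}\label{sec:transfer}
All our lower bounds come from magnifying the boundary with the shearlet group. We call an open set $G\subset\R^n$ a \emph{profile} of $\Omega$ if, for all compact sets $C_1\subset\R\times G$ and $C_0\subset\R\times(\R^n\setminus\overline G)$, there is $g\in\bbS$ with $g(C_1)\subset\Omega$ and $g(C_0)\cap\Omega=\emptyset$. Translates and dilates of profiles are profiles.

\subsection{Boundary profiles}

\begin{lemma}\label{lem:profiles}
\begin{itemize}
\item[(a)] The orthant $(0,\infty)^n$ is a profile of $[0,1]^d$.
\item[(b)] The closure of a bounded Lipschitz domain has a half-space as a profile, and so does the complement of the domain.
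\item[(c)] If $d\ge3$, the closure of a bounded $C^2$ domain has an open ellipsoid as a profile.
\end{itemize}
\end{lemma}

\begin{proof}
Below, $a\downarrow0$ and all errors are uniform for $y$ in compact sets.

(a) Take $g(y)=A_ay+(\frac12,0)$.

(b) The boundary is differentiable almost everywhere, with inner normal $\nu$. Since $\int_{\partial\Omega}x_2\nu_2=-|\Omega|\ne0$, there is a point of differentiability $t$ with $\nu'\ne0$. Near it, $t+x\in\Omega$ if and only if $\nu\cdot x\ge o(|x|)$. For $x=A_ay$ this reads $\nu'\cdot y'\ge o(1)$. Both claims follow.

(c) Near a point of $\Omega$ farthest from the origin, the boundary is strictly curved and the Gauss map is a local diffeomorphism. We can thus choose a point there with $\nu_1\ne0$. After a translation, a shear and possibly $A_{-1}$, the set $\Omega$ is given near $0$ by $x_1\ge|Yx'|^2+o(|x'|^2)$, with $Y$ invertible. For $x=A_ay+(a^{2/d},0)$ this reads $|Yy'|^2\le1+a^{1-2/d}y_1+o(1)$. As $d\ge3$, the ellipsoid $\{|Yy'|<1\}$ is a profile.
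\end{proof}

\subsection{A transference principle}
Let $\T=\R/\Z$ and $e_\nu(y)=e^{2\pi\ii\nu\cdot y}$. For $\Gamma\subset\Z^m$, let $L^p_\Gamma$ consist of the functions in $L^p(\T^m)$ with spectrum in $\Gamma$. Let $\cP_L$ be the space of trigonometric polynomials with spectrum in $[-L,L]^m$, with the $L^p$ norm. The de la Vall\'ee Poussin operator $\cV_L$ is a self-adjoint convolution with a kernel of $L^1$ norm at most $3^m$. It fixes $\cP_L$ and maps into $\cP_{2L}$.

\begin{proposition}\label{prop:transfer}
Let $1\le p\le2$, let $G$ be a profile of $\Omega$, and let $z\colon\R^m\to\R^n$ be an injective affine map with $z(\Z^m)\cap\partial G=\emptyset$. Put $\Gamma=\{\nu\in\Z^m:z(\nu)\in G\}$. For every $L\in\N$ there are linear maps $J\colon\cP_L\to\SC_p$ and $Q\colon\SC_p\to L^p(\T^m)$ of norm $\lesssim1$ such that
\[
QJ=\mathrm{id}\text{ on }\cP_L,\qquad J(\cP_L\cap L^p_\Gamma)\subset X_p(\Omega),\qquad Q(X_p(\Omega))\subset L^p_\Gamma .
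\]
\end{proposition}

\begin{proof}
Throughout, $\nu$ ranges over $\Z^m\cap[-2L,2L]^m$. After dilating $G$ and $z$, we may assume that $|z(\nu)|<1$.

\emph{Step 1: a windowed back-projection.} Let $\mathcal F_1$ be the Fourier transform in $x_1$. Fix a real $w\in C_c^\infty((0,\infty)\times\R^n)$ equal to $1$ near $\{1\}\times\bbB$. Define Schwartz functions by $\mathcal F_1\varphi=w$ and $\mathcal F_1\tilde\varphi=\xi_1^nw$. Set
\[
\cB F(x)=\int_{\R^n}\int_\R F(\tau,s)\,\varphi(x_1-\tau-s\cdot x',x')\,d\tau\,ds,
\]
and define $\tilde\cB$ in the same way from $\tilde\varphi$. As for linograms in tomography~\cite{EH}, a direct computation gives
\begin{equation}\label{eq:lino}
\mathcal F_1\cB F(\xi_1,x')=w(\xi_1,x')\hat F(\xi_1,\xi_1x'),\qquad
\widehat{\tilde\cB^*f}(\xi)=(w\,\mathcal F_1f)(\xi_1,\xi'/\xi_1),
\end{equation}
and $\mathcal F_1\tilde\cB F=\xi_1^n\mathcal F_1\cB F$. In particular, both operators are bounded on $L^2$. Since $\cB F$ is a superposition of functions $\varphi_g$ with $\varphi\in\SC_1$, lemma~\ref{lem:interp}(a) gives $\norm{\cB F}_{(p)}\lesssim\norm F_{L^p}$.

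We also have $\norm{\tilde\cB^*f}_{L^p}\lesssim\norm f_{(p)}$. By lemma~\ref{lem:interp}(b), it is enough to bound $\norm{\tilde\cB^*\phi_g}_{L^1}$. The operator $\tilde\cB^*$ turns shears and translations in $x_1$ into translations, so we may take $g(y)=A_ay+(0,t')$. By \eqref{eq:lino}, the Fourier transform of $\tilde\cB^*\phi_g$ then vanishes unless $a\simeq1$. In that case it has support in a fixed compact set and uniformly bounded derivatives of each order, which gives the bound.

\emph{Step 2: a biorthogonal system.} Fix $\theta$ with $\hat\theta\in C_c^\infty(\R^d)$ and $\norm\theta_{L^2}=1$. For $\varepsilon>0$, put
\[
F_\nu(\tau,s)=e^{2\pi\ii(\tau+z(\nu)\cdot s)}\theta(\varepsilon\tau,\varepsilon s),\qquad
f_\nu=\varepsilon^{d/p}\cB F_\nu,\qquad\tilde f_\nu=\varepsilon^{d/q}\tilde\cB F_\nu .
\]
By \eqref{eq:lino}, $f_\nu$ and $\tilde f_\nu$ are Schwartz functions supported in $\{|x'-z(\nu)|\le C\varepsilon\}$. For small $\varepsilon$, these cylinders are disjoint and avoid $\R\times\partial G$, and $\tilde\cB^*\cB F_\nu=F_\nu$. Hence $\ip{f_\nu}{\tilde f_\mu}=\delta_{\nu\mu}$.

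Let $P=\sum c_\nu e_\nu$, and let $Z$ be the linear part of $z$. Then $|\sum c_\nu F_\nu|=|P(Z^Ts)|\,|\theta(\varepsilon\tau,\varepsilon s)|$. Since $Z^T$ is onto, averaging of periodic functions gives, for $1\le r<\infty$,
\[
\lim_{\varepsilon\to0}\varepsilon^{d/r}\Big\|\sum c_\nu F_\nu\Big\|_{L^r}=\norm\theta_{L^r}\norm P_{L^r}.
\]
The limit is uniform on bounded subsets of the finite-dimensional space $\cP_{2L}$. For $r=\infty$, the right-hand side is an upper bound for every $\varepsilon$. So, for a sufficiently small $\varepsilon$, step 1 yields
\begin{equation}\label{eq:biorth}
\Big\|\sum c_\nu f_\nu\Big\|_{(p)}\lesssim\norm P_{L^p},\qquad
\Big|\Big\langle f,\sum c_\nu\tilde f_\nu\Big\rangle\Big|\lesssim\norm f_{(p)}\norm P_{L^q}.
\end{equation}

\emph{Step 3: moving the system to $\Omega$.} Multiply these finitely many functions by a wide smooth cut-off in $x_1$. The error is arbitrarily small in the Schwartz topology, hence in $\SC_1$, $L^2$ and $\SC_p$. After rescaling each $f_\nu$ by a factor close to $1$, we obtain a compactly supported biorthogonal system that still satisfies \eqref{eq:biorth}. Applying $\pi(g)$ preserves both properties. Since $G$ is a profile, we can choose $g$ so that $f_\nu\in X_p(\Omega)$ for $\nu\in\Gamma$, and $\tilde f_\nu=0$ on $\Omega$ for $\nu\notin\Gamma$.

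Finally, set $Je_\nu=f_\nu$ and $Qf=\cV_L\sum_\nu\ip f{\tilde f_\nu}e_\nu$. The first estimate in \eqref{eq:biorth} bounds $J$. The second, applied to $P=\cV_LP'$ with $P'\in L^q(\T^m)$, bounds $Q$ by duality. The other claims hold by construction.
\end{proof}

\subsection{The sharp constant on the cube}

\begin{theorem}\label{thm:cube}
Let $d\ge2$ and $\Omega=[0,1]^d$, and assume (F1)--(F2). Then
\[
\rec_p(\Omega)\simeq(p-1)^{1-d}\qquad\text{for }1<p\le2 .
\]
This order is attained by $\cS=1_\Omega\sh^\dag$.
\end{theorem}

\begin{proof}
The upper bound is proposition~\ref{prop:cube}. For the lower bound, let $\Pi$ be a projection of $\SC_p$ onto $X_p(\Omega)$. Apply proposition~\ref{prop:transfer} with $m=n$, $G=(0,\infty)^n$ and $z(\nu)=\nu+(\frac12,\dots,\frac12)$, so that $\Gamma=\N_0^n$. The operator $T=Q\Pi J$ maps $\cP_L$ into $L^p_\Gamma$ and fixes $\cP_L\cap L^p_\Gamma$.

Following~\cite{Ru}, we average the conjugates of $T$ by the translations of $\T^n$. The result is the multiplier on $\cP_L$ with symbol $\ip{Te_\nu}{e_\nu}=1_\Gamma(\nu)$, and its norm is $\lesssim\norm\Pi$ for every $L$. The multiplier $1_{\N_0}$ has norm $1/\sin(\pi/p)\ge q/\pi$ on $L^p(\T)$~\cite{HV}. Testing on tensor products and letting $L\to\infty$ gives $\norm\Pi\gtrsim q^n$. We conclude by \eqref{eq:proj}.
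\end{proof}

We now return to~\cite{BR}. Let $(\delta_\lambda)$ be the canonical basis of $\ell^p$. There, the convex conjugate $R^\star(y)$ of $R(f)=\frac1p\norm{\sh f}_{\ell^p}^p$ on $X_p(\Omega)$ is replaced by the upper bound $\frac1q\norm{\cS^*y}_{\ell^q}^q$. The bounds on the sampling and noise terms are then proportional to the sum $\sum_\lambda\norm{A\cS\delta_\lambda}_\infty^q$ from assumption (S2).

\begin{corollary}\label{cor:S2}
Let $\Omega=[0,1]^2$ and $1<p<2$. There are constants $c,C>0$, independent of $p$, with the following properties. For $\cS=1_\Omega\sh^\dag$ and all $y\in X_p(\Omega)^*$,
\[
R^\star(y)\le\tfrac1q\norm{\cS^*y}_{\ell^q}^q\le(Cq)^qR^\star(y).
\]
For every shearlet reconstruction operator $\cS$ with values in $X_p(\Omega)$, there is $y$ of norm one with $\frac1q\norm{\cS^*y}_{\ell^q}^q\ge(cq)^qR^\star(y)$. The forward operator $(Af)(u)=y(f)$, all of whose point evaluations have norm one, then satisfies $\sum_\lambda\norm{A\cS\delta_\lambda}_\infty^q\ge(cq)^q$.
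\end{corollary}

\begin{proof}
We have $R^\star(y)=\frac1q\norm y^q$ and $\norm y\le\norm{\cS^*y}_{\ell^q}$, because $y=\sh^*\cS^*y$. Moreover, $\sum_\lambda|y(\cS\delta_\lambda)|^q=\norm{\cS^*y}_{\ell^q}^q$ and $\norm{\cS^*}=\norm\cS$. Now apply theorem~\ref{thm:cube}.
\end{proof}

For an orthonormal wavelet basis of $L^2(\Omega)$, the corresponding factor is $1$ for every $p$.

\section{Reaching the case $p=1$}\label{sec:p1}
One might hope to avoid this loss by modifying the system near the boundary, as in~\cite{GKMPR}. The next result applies to every system that describes the same space. The obstruction is that $X_p(\Omega)$ contains Hilbert spaces of any finite dimension that are complemented uniformly in $p$.

\begin{theorem}\label{thm:p1}
Let $d\ge2$, and let $\Omega$ be the closure, or the complement, of a bounded Lipschitz domain. Then
\[
\gamma_p(X_p(\Omega))\gtrsim(p-1)^{-1/2}\quad\text{for }1<p\le2,\qquad\gamma_1(X_1(\Omega))=\infty .
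\]
In particular, $X_1(\Omega)$ has no $\ell^1$ Banach frame and is not isomorphic to $\ell^1$.
\end{theorem}

\begin{proof}
By lemma~\ref{lem:profiles}(b), some half-space $\{\omega\cdot y'>0\}$ is a profile. Apply proposition~\ref{prop:transfer} with $m=1$, $z(\nu)=(\nu+\frac12)\omega$ and $L=2^M$, so that $\Gamma=\N_0$. Paley's inequality~\cite{Pa} states that $(\sum_j|\hat P(2^j)|^2)^{1/2}\lesssim\norm P_{L^1}$ for $P\in L^1_{\N_0}$. Since $\norm P_{L^1}\le\norm P_{L^p}\le\norm P_{L^2}$, the maps
\[
\ell^2_M\ni c\mapsto J\sum_{j=1}^Mc_je_{2^j}\in X_p(\Omega),\qquad
X_p(\Omega)\ni f\mapsto\big(\widehat{Qf}(2^j)\big)_{j=1}^M\in\ell^2_M
\]
have norm $\lesssim1$. Their composition is the identity. Hence $\gamma_p(\ell^2_M)\lesssim\gamma_p(X_p(\Omega))$ for all $M$.

It remains to recall the classical lower bound for $\gamma_p(\ell^2_M)$, see~\cite{GLR}. Let $(\cM,\cS)$ be an $\ell^p$ Banach frame for $\ell^2_M$, and write $\cM c=(\ip c{a_\lambda})_\lambda$ and $b_\lambda=\cS\delta_\lambda$. Taking traces,
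\[
M=\sum_\lambda\ip{b_\lambda}{a_\lambda}\le\norm{(|a_\lambda|)}_{\ell^p}\norm{(|b_\lambda|)}_{\ell^q}.
\]
Let $\zeta$ be a standard complex Gaussian vector, and $\mu_r=(\mathbb E|\zeta_1|^r)^{1/r}\simeq\sqrt r$. Evaluating $\cM$ and $\cS^*$ at $\zeta$ and taking moments gives
\[
\mu_p\norm{(|a_\lambda|)}_{\ell^p}\le\norm\cM\sqrt M,\qquad
\mu_q\norm{(|b_\lambda|)}_{\ell^q}\le\norm\cS(\mathbb E|\zeta|^q)^{1/q}\quad(q<\infty).
\]
For fixed $q$ we have $(\mathbb E|\zeta|^q)^{1/q}/\sqrt M\to1$ as $M\to\infty$. Thus $\sup_M\gamma_p(\ell^2_M)\ge\mu_p\mu_q\gtrsim\sqrt q$ for $p>1$. For $p=1$ we use $|b_\lambda|\le\norm\cS$ instead, and obtain $\gamma_1(\ell^2_M)\ge\mu_1\sqrt M$.
\end{proof}

At $p=1$, the identification of $X_p(\Omega)$ with $\ell^p$ in \cite[subsection 5.3]{BR} can therefore only be an embedding onto an uncomplemented subspace. Replacing the support constraint by restriction does not help either.

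\begin{corollary}\label{cor:ext}
Let $O$ be a bounded Lipschitz domain, and let $\SC_1|_O$ be the space of restrictions to $O$, with the quotient norm. There is no bounded linear extension operator $\SC_1|_O\to\SC_1$, and $\SC_1|_O$ has no $\ell^1$ Banach frame.
\end{corollary}

\begin{proof}
An extension operator $\mathcal E$ would give the projection $f\mapsto f-\mathcal E(f|_O)$ onto $X_1(\R^d\setminus O)$. This contradicts \eqref{eq:proj} and theorem~\ref{thm:p1}. If $(\cM,\cS)$ were an $\ell^1$ Banach frame, we could choose uniformly bounded extensions $b_\lambda$ of $\cS\delta_\lambda$. Then $f\mapsto\sum_\lambda(\cM f)_\lambda b_\lambda$ would be an extension operator.
\end{proof}

\section{Curved boundaries in dimension $d\ge3$}\label{sec:curved}
In this section $1<p<2$. By lemma~\ref{lem:profiles}(c), the relevant spectra are now the discs $\Gamma_\rho=\{\nu\in\Z^2:|\nu|\le\rho\}$, $\rho\in\N$. Fefferman's theorem~\cite{Fe} and the proof of theorem~\ref{thm:cube} would exclude shearlet reconstruction operators. To exclude all frames, we need a property that is invariant under isomorphisms.

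\subsection{A multiplier test for Banach frames}
The following averaging argument is in the spirit of the trace duality methods in~\cite{Pe}.

\begin{lemma}\label{lem:test}
Let $\Gamma\subset\Z^2$ be finite, and let $\cK$ be a Fourier multiplier such that $|\ip{\cK f}{f'}|\le C\norm f_{L^p}\norm{f'}_{L^q}$ whenever both $f$ and $f'$ have spectrum in $\Gamma$. Then $\norm{\cK f}_{L^p}\le C\gamma_p(L^p_\Gamma)\norm f_{L^p}$ for all $f\in L^p_\Gamma$.
\end{lemma}

\begin{proof}
Let $(\cM,\cS)$ be an $\ell^p$ Banach frame for $L^p_\Gamma$, and $b_\lambda=\cS\delta_\lambda$. For $f\in L^p_\Gamma$ and an arbitrary $f'\in L^q(\T^2)$, put
\[
f_\lambda(y)=\big(\cM f(\cdot+y)\big)_\lambda,\qquad f'_\lambda(y)=\ip{f'(\cdot+y)}{b_\lambda}.
\]
Their Fourier coefficients are $(\cM e_\nu)_\lambda\hat f(\nu)$ and $\overline{\hat b_\lambda(\nu)}\,\widehat{f'}(\nu)$ for $\nu\in\Gamma$, and zero otherwise. Since $\sum_\lambda(\cM e_\nu)_\lambda\hat b_\lambda(\nu)=1$ on $\Gamma$, we have $\ip{\cK f}{f'}=\sum_\lambda\ip{\cK f_\lambda}{f'_\lambda}$. Integrating in $y$ gives
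\[
\sum_\lambda\norm{f_\lambda}_{L^p}^p\le\norm\cM^p\norm f_{L^p}^p,\qquad
\sum_\lambda\norm{f'_\lambda}_{L^q}^q\le\norm\cS^q\norm{f'}_{L^q}^q .
\]
The hypothesis and H\"older's inequality yield $|\ip{\cK f}{f'}|\le C\norm\cM\norm\cS\norm f_{L^p}\norm{f'}_{L^q}$.
\end{proof}

We will build $\cK$ from Poisson averages in many directions. For a finite family $(b_j)$, write $\norm{(b_j)}_r=\norm{(\sum_j|b_j|^2)^{1/2}}_{L^r}$.

\begin{lemma}\label{lem:besi}
For every $C_0>0$ there are unit vectors $\theta_1,\dots,\theta_M\in\R^2$, linearly independent over $\mathbb Q$, a number $t\in(0,1]$, and trigonometric polynomials $b_j$ on $\T^2$ with spectrum in $\{\theta_j\cdot\nu\ge2\}$, such that
\[
\norm{(e^{-2\pi t\theta_j\cdot D}b_j)}_p>C_0\norm{(b_j)}_p .
\]
\end{lemma}

\begin{proof}
We first work on $\R^2$. Let $I=[-\frac12,\frac12]$. For $r>0$, consider on the upper half-plane the function
\[
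\Phi(\zeta)=(\zeta+\ii)^{-2}\exp\Big(-\ii r\log\frac{\zeta-1/2}{\zeta+1/2}\Big)\in H^p\cap H^\infty .
\]
The exponential has modulus $e^{r\alpha(\zeta)}$, where $\alpha(\zeta)$ is the angle under which $I$ is seen from $\zeta$. This angle is positive in the half-plane and zero on $\R\setminus I$. We can therefore fix $r$ so large that
\[
\norm{\Phi(\cdot+\ii)}_{L^p(I+2)}>C_0\big(1+\norm\Phi_{L^p(\R\setminus I)}\big).
\]
Then we fix $\delta>0$ with $\delta^{1/p-1/2}\norm\Phi_\infty\le1$.

The Besicovitch construction \cite[chapter X, theorem 1]{St} provides $M$ rectangles $T_j$ of size $1\times M^{-1}$, with centres $x_j$ and long directions $\theta_j$, such that $|\bigcup T_j|<\delta$ while the translates $T_j+2\theta_j$ are disjoint. Put
\[
b_j(x)=\Phi((x-x_j)\cdot\theta_j)\,1_{I}\big(M(x-x_j)\cdot\theta_j^\perp\big).
\]
H\"older's inequality on $\bigcup T_j$ gives $\norm{(1_{T_j}b_j)}_p\le\delta^{1/p-1/2}\norm\Phi_\infty\le1$. The inclusion $\ell^p\subset\ell^2$ gives $\norm{(1_{\R^2\setminus T_j}b_j)}_p\le\norm\Phi_{L^p(\R\setminus I)}$. The Poisson average $e^{-2\pi|\theta_j\cdot D|}$ replaces $\Phi$ by $\Phi(\cdot+\ii)$. Integrating over the disjoint translates, we find
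\[
\norm{(e^{-2\pi|\theta_j\cdot D|}b_j)}_p\ge\norm{\Phi(\cdot+\ii)}_{L^p(I+2)}>C_0\norm{(b_j)}_p .
\]

Poisson averages are contractions on $L^p$, and functions with Fourier transform in $C_c^\infty(0,\infty)$ are dense in $H^p$. By approximating both factors of $b_j$, we can keep the strict inequality and arrange that $\hat b_j\in C_c^\infty(\{\theta_j\cdot\xi>0\})$. With these $b_j$ fixed, both properties persist under small changes of the $\theta_j$. So we may take the $\theta_j$ independent over $\mathbb Q$.

Finally, replace $b_j$ by $\sum_{\mu\in\Z^2}b_j((\cdot+\mu)/t)$, whose Fourier coefficients are $t^2\hat b_j(t\nu)$. As $t\to0$, the two norms in the statement, multiplied by $t^{-2/p}$, converge to the corresponding norms on $\R^2$, since all functions involved are Schwartz. For small $t$ the spectral condition holds as well.
\end{proof}

\subsection{No frame survives}

\begin{proposition}\label{prop:disc}
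For $1<p<2$ we have $\gamma_p(L^p_{\Gamma_\rho})\to\infty$ as $\rho\to\infty$.
\end{proposition}

\begin{proof}
Fix $C_0$, and take $\theta_j$, $t$ and $b_j$ from lemma~\ref{lem:besi}. Choose $L$ with $b_j\in\cP_L$ for all $j$. As in the lemma of Y.~Meyer used in~\cite{Fe}, we move these polynomials to the boundary of the disc. Choose $\omega_j\in\Z^2$ with $|\omega_j+\rho\theta_j|\le1$. For all large $\rho$:
\begin{itemize}
\item[(i)] the boxes $\omega_j+[-2L,2L]^2$ are disjoint, and $e_{\omega_j}b_j\in L^p_{\Gamma_\rho}$;
\item[(ii)] $\omega_j+\nu\in\Gamma_\rho$ implies $\theta_j\cdot\nu\ge-1$;
\item[(iii)] $\norm{\sum_je_{\omega_j}P_j}_{L^r}\simeq_p\norm{(P_j)}_r$ for $r\in\{p,q\}$ and all $P_j\in\cP_{2L}$.
\end{itemize}
Indeed, the $\theta_j$ are distinct, and $|\omega_j+\nu|^2\le\rho^2-2\rho+O(L^2)$ on the spectrum of $b_j$. This gives (i). Claim (ii) follows from $\theta_j\cdot(\omega_j+\nu)\ge-\rho$. For (iii), every fixed nontrivial integer combination of the $\omega_j$ tends to infinity with $\rho$. By Weyl's criterion, the law of $(y,\omega_1\cdot y,\dots,\omega_M\cdot y)$, for $y$ uniform on $\T^2$, tends to the Haar measure of $\T^{2+M}$. So the left-hand side of (iii) tends to the $L^r(\T^{2+M})$ norm of $\sum_je^{2\pi\ii s_j}P_j(y)$, uniformly on bounded subsets of the finite-dimensional space $\cP_{2L}^M$. Khintchine's inequality then gives (iii), with constants independent of $M$ and $L$.

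Put $R_jf=\cV_L(e_{-\omega_j}f)$. The adjoint of $f\mapsto(R_jf)$ is $(P_j)\mapsto\sum_je_{\omega_j}\cV_LP_j$. Hence (iii) and duality give
\begin{equation}\label{eq:square}
\norm{(R_jf)}_r\lesssim_p\norm f_{L^r},\qquad r\in\{p,q\}.
\end{equation}
Consider the Fourier multiplier
\[
\cK=\sum_jR_j^*E_jR_j,\qquad E_j=e^{-2\pi t(\theta_j\cdot D+1)}.
\]

Let $P,P'$ be polynomials with spectrum in $\{\theta_j\cdot\nu\ge-1\}$, and write $P_\zeta=e^{2\pi\ii\zeta(\theta_j\cdot D+1)}P$. The map $\zeta\mapsto P_\zeta P'_\zeta\in L^1(\T^2)$ is entire, and it is bounded on the closed upper half-plane. On the real axis its norm equals $\norm{PP'}_{L^1}$, because $P_\zeta=e^{2\pi\ii\zeta}P(\cdot+\zeta\theta_j)$ there. By the Phragm\'en--Lindel\"of principle,
\[
|\ip{E_jP}{P'}|=|\ip{P_{\ii t/2}}{P'_{\ii t/2}}|\le\norm{P_{\ii t/2}P'_{\ii t/2}}_{L^1}\le\norm{PP'}_{L^1}.
\]
If $f$ and $f'$ have spectrum in $\Gamma_\rho$, then by (ii) this applies to $R_jf$ and $R_jf'$. Together with \eqref{eq:square}, it gives
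\[
|\ip{\cK f}{f'}|\le\int_{\T^2}\sum_j|R_jf|\,|R_jf'|\le\norm{(R_jf)}_p\norm{(R_jf')}_q\lesssim_p\norm f_{L^p}\norm{f'}_{L^q}.
\]

On the other hand, by (i), the function $f=\sum_je_{\omega_j}b_j$ belongs to $L^p_{\Gamma_\rho}$ and $\cK f=\sum_je_{\omega_j}E_jb_j$. By (iii) and lemma~\ref{lem:besi}, $\norm{\cK f}_{L^p}\gtrsim_pe^{-2\pi}C_0\norm f_{L^p}$. Lemma~\ref{lem:test} now gives $\gamma_p(L^p_{\Gamma_\rho})\gtrsim_pC_0$ for all large $\rho$, and $C_0$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:ball}
Let $d\ge3$, and let $\Omega\subset\R^d$ be the closure of a bounded $C^2$ domain. Then, for every $1\le p<2$, the space $X_p(\Omega)$ has no $\ell^p$ Banach frame. In particular, it is not isomorphic to $\ell^p$, and the reconstruction problem has no solution.
\end{theorem}

\begin{proof}
The case $p=1$ is contained in theorem~\ref{thm:p1}. For $p>1$, let $G=\{|Yy'|<1\}$ be the profile from lemma~\ref{lem:profiles}(c). Since $n\ge2$, we can apply proposition~\ref{prop:transfer} with $m=2$, $L=\rho$ and $z(\nu)=(\rho^2+\frac12)^{-1/2}Y^{-1}(\nu,0)$. No lattice point is mapped to $\partial G$, and $\Gamma=\Gamma_\rho$. The identity of $L^p_{\Gamma_\rho}$ thus factors through $X_p(\Omega)$, so $\gamma_p(L^p_{\Gamma_\rho})\lesssim\gamma_p(X_p(\Omega))$ for every $\rho$. We conclude by proposition~\ref{prop:disc}.
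\end{proof}

\section{Discussion and outlook}\label{sec:outlook}
For the constant weight, the Banach frame structure used in~\cite{BR} is available in the setting considered there, namely on the square with $p>1$, and its best constant is of order $1/(p-1)$. It cannot be continued to $p=1$ on any bounded Lipschitz domain, nor to any $p<2$ on a smooth bounded domain in dimension three or more. Both failures persist for every system that induces an equivalent norm.

These results do not disprove the convergence rates of~\cite{BR}, nor those observed numerically there for $p=1$. They show that an extension to these cases must do without a reconstruction operator with values in $X_p(\Omega)$. One option is to extend the forward operator to all of $\SC_p$ and use a dual frame on $\R^d$.

Several questions remain open. For arbitrary frames on the cube, we have only located the best condition number between the orders $(p-1)^{-1/2}$ and $(p-1)^{1-d}$. We have not decided whether a frame exists on the planar disc for $1<p<2$. Finally, we have not treated weighted or cone-adapted shearlet spaces. Lemma~\ref{lem:profiles}(c) uses the inequality $1/d<1/2$, so parabolic scaling in three dimensions would need a separate argument.

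\end{document}
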